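# A Tensorization Dichotomy for Approximating Block Average Bregman Co-clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bregman co-clustering can be formulated for any Bregman divergence, but its standard algorithm guarantees only a local optimum. We ask which divergences allow a global guarantee. For block average co-clustering with fixed numbers of clusters and product weights on the entries, the answer is governed by one number, the *tensorization constant* $\tau$ of the divergence. If $\tau$ is finite and the divergence can be evaluated efficiently, a deterministic polynomial time algorithm achieves the ratio $2\tau+\varepsilon$ on all matrices with entries in the interior of the domain, with no curvature assumption. If $\tau$ is infinite, there are witnesses to this involving at most three points. Provided these can be constructed in polynomial time, approximation within any factor polynomial in the matrix dimensions is NP-hard, already for three row and three column clusters. The Itakura-Saito distance is on the hard side: even with uniform weights, the factor $m^{1-\varepsilon}$ is NP-hard on $m\times m$ matrices. For information-theoretic co-clustering we find the exact threshold. The loss in mutual information can be approximated within $2+\varepsilon$ for all fixed numbers of clusters, while $2-\varepsilon$ is NP-hard for a fixed number depending on $\varepsilon$.

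**Keywords:** co-clustering, Bregman divergences, Bregman information, tensorization, hardness of approximation

## 1. Introduction

A co-clustering summarizes a data matrix by grouping its rows and its columns and recording a few statistics of the resulting blocks. Banerjee et al. (2007) showed that the error of such a summary can be measured by any Bregman divergence, and that one alternating minimization scheme handles all these choices. The divergence can therefore be matched to the data: squared Euclidean distance for Gaussian noise, I-divergence for counts, and the Itakura-Saito distance for exponentially distributed measurements.

That scheme stops at a local optimum, and exact optimization is NP-hard. The known global guarantees for general Bregman divergences compare the divergence with squared Euclidean distance, and they pay the ratio of its largest to its smallest curvature on the data (Jegelka et al., 2009). This ratio is unbounded for both I-divergence and the Itakura-Saito distance. Is that a weakness of the analysis, or a property of the problem? We show that it is the former for I-divergence and the latter for Itakura-Saito, and we identify the property that separates them.

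### 1.1 A Single Outlier: A Motivating Example

Take an $n\times n$ matrix of ones and replace one entry by a large number $b$. We may merge all the rows while keeping the columns apart, or we may merge both rows and columns. As $b\to\infty$, the total losses behave as follows.

| Divergence | Rows merged | Rows and columns merged | Ratio |
|---|---|---|---|
| Squared Euclidean | $(1-1/n)\,b^2$ | $(1-1/n^2)\,b^2$ | $1+1/n$ |
| I-divergence | $b\log n$ | $2b\log n$ | $2$ |
| Itakura-Saito | $(n-1)\log b$ | $(n^2-1)\log b$ | $n+1$ |

For the Itakura-Saito distance, an outlier is far more expensive when *both* its row and its column lie in large clusters. It therefore acts as a hard constraint on a pair of cluster assignments, and many such constraints can encode graph coloring. For I-divergence the same effect is worth a factor of two, which turns out to be the approximation threshold. Our main theorem shows that this effect and the failure of a triangle inequality are the only obstructions to a constant factor approximation.

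### 1.2 Key Contributions

All the results below concern fixed numbers of clusters and product weights, which include uniform weights.

- We show that the tensorization constant $\tau$ is finite exactly when two elementary inequalities hold (Theorem 1). The matrix entries may be vectors of any fixed dimension.

- We prove a dichotomy for block average co-clustering (Theorem 2). A computable divergence with finite $\tau$ has a polynomial time $(2\tau+\varepsilon)$-approximation. If $\tau$ is infinite and violations of the two inequalities are efficiently constructible, every polynomial factor is NP-hard.

- Among the $\beta$-divergences, the boundary lies exactly at I-divergence (Corollary 1).

- For information-theoretic co-clustering (Dhillon et al., 2003), we show that the ratios attainable for all fixed numbers of clusters have infimum exactly $2$, unless P = NP (Theorem 5).

### 1.3 Outline of the Paper and Notation

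Section 2 sets up the problem, and Section 3 states the dichotomy. Sections 4 and 5 prove its two halves. Section 6 treats I-divergence. Related work and remaining questions are in Sections 7 and 8, and two proofs are deferred to the appendices.

Rows are indexed by $u$, columns by $v$, and their clusters by $g$ and $h$. A unit mass at the point $z$ is written $[z]$.

## 2. Preliminaries

### 2.1 Bregman Divergences and Weighted Sets

Let $\phi$ be strictly convex and differentiable on an open convex set $\mathcal S\subseteq\mathbb R^D$. Its Bregman divergence is
$$d_\phi(z,c)=\phi(z)-\phi(c)-\langle z-c,\nabla\phi(c)\rangle .$$

**Example 1.A (I-Divergence)** For $\phi(z)=z\log z-z$, we get $d_\phi(z,c)=z\log(z/c)-z+c$.

**Example 2.A (Itakura-Saito Distance)** For $\phi(z)=-\log z$, we get $d_\phi(z,c)=z/c-\log(z/c)-1$.

A *weighted set* $\nu$ is a finitely supported nonnegative measure on $\mathcal S$. Write $|\nu|$ for its mass and $\bar\nu$ for its mean, and put
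$$H(\nu)=\int d_\phi(z,\bar\nu)\,d\nu(z),\qquad H(0)=0 .$$
This is the Bregman information multiplied by the mass. Expanding the definition gives two standard identities (Banerjee et al., 2005):
$$\int d_\phi(z,c)\,d\nu(z)=H(\nu)+|\nu|\,d_\phi(\bar\nu,c),\tag{1}$$
$$H\Big(\sum_i\nu_i\Big)=\sum_iH(\nu_i)+H\Big(\sum_i|\nu_i|\,[\bar\nu_i]\Big).\tag{2}$$
By (1), $H$ is a minimum of nonnegative linear functions of $\nu$. Hence it is monotone, positively homogeneous and superadditive.

The cost of placing one copy of $b$ among $t$ copies of $a$ is
$$J_t(b|a)=H([b]+t[a]),\qquad\text{and we set}\qquad J(a,b)=J_1(b|a).$$
The function $J$ is symmetric, and $J(a,b)\le d_\phi(a,b)$ by (1). Also, $J_t$ is nondecreasing in $t$, and $J_{st}\le sJ_t$ for $s\ge1$.

We use Carathéodory's theorem in the following form. If $\sum_u p_u[x_u]$ has mean $\mu$, then $p$ is a sum of nonnegative weight vectors, each having at most $D+1$ nonzero coordinates and each giving the same mean $\mu$. These are extreme rays of the cone $\{p'\ge0:\sum_u p'_u(x_u-\mu)=0\}$.

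### 2.2 Block Average Co-clustering

An instance consists of a matrix $\mathbf Z=[z_{uv}]\in\mathcal S^{m\times n}$ and positive weights $p_u$ and $q_v$. Entry $(u,v)$ has weight $p_uq_v$. A co-clustering is a pair of maps $\rho$ and $\gamma$ sending the rows to $\{1,\dots,k\}$ and the columns to $\{1,\dots,l\}$. Replacing each block by its mean incurs the loss
$$L(\rho,\gamma)=\sum_{g,h}H\Big(\sum_{\rho(u)=g,\ \gamma(v)=h}p_uq_v[z_{uv}]\Big).\tag{3}$$
This is the objective for the basis $\mathcal C_2$ of Banerjee et al. (2007). Its minimum is denoted by $\mathrm{OPT}$.

Let $L_{\rm row}(\rho)$ be the loss when each column is its own cluster, and define $L_{\rm col}(\gamma)$ similarly. These are ordinary one-sided Bregman clustering objectives. Superadditivity gives
$$\max\{L_{\rm row}(\rho),L_{\rm col}(\gamma)\}\le L(\rho,\gamma).\tag{4}$$

Integer weights can be replaced by repeated rows and columns of unit weight without changing $\mathrm{OPT}$. Indeed, with the block representatives held fixed, all copies of a row can be moved to the best cluster for that row, and then the same can be done for the columns.

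Inputs are rational and written in binary, while $\phi,k,l$ and $\varepsilon$ are fixed. We call $d_\phi$ *computable* if it can be evaluated at rational points in polynomial time to within any fixed relative error. Our algorithm only minimizes nonnegative combinations of such values. The evaluation errors can therefore be absorbed into $\varepsilon$, and we suppress them.

## 3. Tensorization: Formulation and Analysis

### 3.1 The Tensorization Constant

Inequality (4) bounds the one-sided losses by the two-sided loss. The following constant measures how far a converse holds.

**Definition 1** The *tensorization constant* $\tau(\phi)\in[1,\infty]$ is the least $\tau$ such that
$$L(\rho,\gamma)\le\tau\,\big(L_{\rm row}(\rho)+L_{\rm col}(\gamma)\big)\tag{5}$$
for all instances and all co-clusterings.

Both sides of (5) are sums over blocks, so it suffices to consider a single block. In that case, (5) bounds the cost $H$ of the whole matrix by $\tau$ times the sum of the costs of its individual rows and columns.

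**Example 1.B (I-Divergence)** Here $\tau=1$, which is the classical tensorization of entropy. The same holds whenever $d_\phi$ is jointly convex (Latała and Oleszkiewicz, 2000; Chafaï, 2004). To see this, normalize $p$ and $q$, and let $\bar z_{u\cdot}$, $\bar z_{\cdot v}$ and $\bar z$ be the row, column and overall means. By (2), the cost of the matrix is the sum of the row costs plus $\sum_up_ud_\phi(\bar z_{u\cdot},\bar z)$. Joint convexity bounds the last sum by $\sum_{u,v}p_uq_vd_\phi(z_{uv},\bar z_{\cdot v})$, which is the sum of the column costs.

### 3.2 A Test on Two and Three Points

**Theorem 1** *The constant $\tau(\phi)$ is finite if and only if there is $K\ge1$ such that, for all $a,b,z\in\mathcal S$ and $t\ge1$,*
$$J(a,b)\le K\big(J(a,z)+J(z,b)\big),\tag{T}$$
$$J_{t^2}(b|a)\le K\,J_t(b|a).\tag{S}$$

Condition (T) is a relaxed triangle inequality. The squaring condition (S) rules out the behavior of the Itakura-Saito distance in Section 1.1. The proof of Theorem 1 is in Appendix A. It uses the next lemma, which is also needed for the algorithm.

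**Lemma 1** *Assume (T). For each $r$ there is a constant $C_r$ with the following property. If $\nu_1,\dots,\nu_r$ are nonzero weighted sets of mass at most $2B$ and $y\in\mathcal S$, then*
$$H\Big(\sum_i\nu_i\Big)\le\sum_iH(\nu_i)+2BC_r\sum_iJ(\bar\nu_i,y).\tag{6}$$
*If moreover $\nu_i\ge B[y]$ for every $i$, then*
$$H\Big(\sum_i\nu_i\Big)\le(1+2C_r)\sum_iH(\nu_i).\tag{7}$$

**Proof** For points $x_1,\dots,x_r$, let $h_j$ and $\mu_j$ be the cost and the mean of $[y]+[x_1]+\dots+[x_j]$. Then $h_0=0$ and $J(y,\mu_j)\le d_\phi(y,\mu_j)\le h_j$. By (2) and (T),
$$h_j=h_{j-1}+J_j(x_j|\mu_{j-1})\le h_{j-1}+jK\big(J(x_j,y)+h_{j-1}\big).$$
Induction gives $H(\sum_i[x_i])\le h_r\le C_r\sum_iJ(x_i,y)$. Taking $x_i=\bar\nu_i$ and using (2) proves (6). Under the extra hypothesis, $BJ(\bar\nu_i,y)\le Bd_\phi(y,\bar\nu_i)\le H(\nu_i)$, which proves (7). ∎

### 3.3 The Dichotomy

**Definition 2** A *witness of strength $R$* consists of rational points $a\ne b$ together with either

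- a rational point $z$ such that $J(a,b)\ge R\,(J(a,z)+J(z,b))$, or
- an integer $t\ge1$ such that $J_{t^2}(b|a)\ge R\,J_t(b|a)$.

Witnesses are *constructible* if one of strength $R$ can be produced in time polynomial in $R$.

**Theorem 2 (Dichotomy)** *Consider block average co-clustering with product weights and entries in $\mathcal S$.*

*(a) Suppose $\tau(\phi)<\infty$ and $d_\phi$ is computable. For all fixed $k,l$ and $\varepsilon>0$, a deterministic polynomial time algorithm finds a co-clustering of loss at most $(2\tau(\phi)+\varepsilon)\,\mathrm{OPT}$.*

*(b) Suppose $\tau(\phi)=\infty$. Then there are witnesses of every strength. If witnesses are constructible, then for all fixed $k=l\ge3$ and $c>0$, it is NP-hard to approximate $\mathrm{OPT}$ within the factor $(mn)^c$.*

Constructibility only ensures that the reduction can write down its instances. We verify it for several divergences in Section 5.2.

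## 4. An Approximation Algorithm

In this section we assume (T) and (S). Constants may depend on $K$ and $D$.

### 4.1 Intuition and Plan

By (4) and (5), it is enough to solve the two one-sided problems almost optimally.

**Theorem 3** *Suppose $\tau(\phi)<\infty$ and $d_\phi$ is computable. For fixed $k$ and $\varepsilon>0$, the objective $L_{\rm row}$ can be minimized within the factor $1+\varepsilon$ in deterministic polynomial time.*

For squared Euclidean distance, the mean of a small sample from a cluster is a nearly optimal center (Inaba et al., 1994). This fails for I-divergence. A sample may miss the few large entries of a column, and a center close to zero then charges those entries arbitrarily much.

We show that the sample mean is nevertheless close to the true mean in the weaker sense of $J$. A linear program searches near the sample mean, and it is allowed to use several centers for one cluster. We then show that centers which are close in $J$ can be merged almost for free. Both steps rest on the next lemma.

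### 4.2 A Dilution Property

A light part of a weighted set may account for most of its cost. Condition (S) implies that it still moves the mean very little compared with that cost.

**Lemma 2 (Dilution)** *There is a nonincreasing function $\omega$, with $\omega(t)\to0$ as $t\to\infty$, such that the following holds. If $\nu=\nu'+\nu''\neq0$ and $|\nu'|\ge t|\nu''|$ with $t\ge1$, then*
$$|\nu|\,J(\bar\nu,\bar\nu')\le\omega(t)\,H(\nu).$$

**Proof** The case $\nu''=0$ is trivial. Otherwise, by (2) and scaling, we may assume $\nu''=[b]$ and $\nu'=(N-1)[a]$, where $N\ge t+1$ is real.

For $x\ge1$, let $F(x)=J_{x-1}(b|a)$ and $a_x=a+(b-a)/x$. By (2),
$$F(xT)-F(x)=x\,J_{T-1}(a_x|a)\qquad(T\ge1).\tag{8}$$
For $T\ge2$ we have $T^2-1\le3(T-1)^2$, so (S) gives $J_{T^2-1}\le3KJ_{T-1}$. Applying this to the pair $a_x,a$ yields
$$F(xT^2)-F(x)\le3K\big(F(xT)-F(x)\big).\tag{9}$$

Put $\Delta(T)=F(2N)-F(2N/T)$. For $T\ge2$ with $T^2\le2N$, take $x=2N/T^2$ in (9). This gives $\Delta(T^2)\le3K(\Delta(T^2)-\Delta(T))$, that is,
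$$\Delta(T)\le\Big(1-\frac1{3K}\Big)\Delta(T^2).$$
Starting from $T=2$, we can apply this $j=\lfloor\log_2\log_2(2N)\rfloor$ times. By (8), $\Delta(2)=NJ(a_N,a)$, which is the quantity to be bounded. Every value of $\Delta$ is at most $F(2N)\le3F(N)=3H(\nu)$. Hence we may take
$$\omega(t)=3\Big(1-\frac1{3K}\Big)^{\lfloor\log_2\log_2(2t+2)\rfloor}.\qquad∎$$

**Lemma 3 (Merging)** *For every $\varepsilon>0$ and $r$ there is a constant $C$ with the following property. If $\nu=\nu_1+\dots+\nu_r$ has mass at most $P$, then for all $c_1,\dots,c_r,y\in\mathcal S$,*
$$H(\nu)\le(1+\varepsilon)\sum_i\int d_\phi(z,c_i)\,d\nu_i(z)+CP\sum_iJ(c_i,y).$$

**Proof** Let $e_i$ be the $i$th integral. For $t\ge1$, put $\nu_i^+=\nu_i+tP[c_i]$, and let $x_i$ be its mean. By (1), $H(\nu_i^+)\le e_i$. Lemma 2 then gives $tP\,J(x_i,c_i)\le\omega(t)e_i$. By monotonicity, (6) with $B=tP$, and (T),
$$H(\nu)\le\sum_ie_i+2tPC_r\sum_iJ(x_i,y)\le\big(1+2KC_r\omega(t)\big)\sum_ie_i+2tKC_rP\sum_iJ(c_i,y).$$
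Choose $t$ so that $2KC_r\omega(t)\le\varepsilon$. ∎

**Lemma 4 (Sampling)** *For every $\eta>0$ there is an integer $s$ with the following property. If $\nu$ has mass one and $Y$ is the mean of $s$ independent samples from $\nu$, then $E[J(Y,\bar\nu)]\le\eta H(\nu)$.*

The proof is in Appendix B.

We also need a finite supply of candidate centers. Normalize $\sum_up_u=1$, let $p_{\min}$ be the least row weight, and fix a rational $\eta\in(0,1)$. Let $\mathcal M_v$ consist of all weighted means of at most $D+1$ entries of column $v$, with weights from the grid
$$\{\eta p_{\min}(1+\eta)^j:\ j=0,1,\dots\}\cap(0,2].$$
This set can be listed in polynomial time.

**Lemma 5** *Let $G$ be a nonempty set of rows, and let $\nu$ be the normalization of $\sum_{u\in G}p_u[z_{uv}]$. Some $c\in\mathcal M_v$ satisfies $d_\phi(\bar\nu,c)\le2\eta H(\nu)$.*

**Proof** Split $\nu$ into parts with mean $\bar\nu$, each using at most $D+1$ rows. Their costs add up to $H(\nu)$, so the normalization $\nu'$ of some part has $H(\nu')\le H(\nu)$.

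Round each positive weight $\alpha$ of $\nu'$ up to the grid. The new weight is at most $(1+\eta)\alpha+\eta p_{\min}$. Call the result $\nu''$, and let $c$ be its mean. By (1),
$$H(\nu')+d_\phi(\bar\nu,c)=\int d_\phi(z,c)\,d\nu'\le H(\nu'')\le\int d_\phi(z,\bar\nu)\,d\nu''\le(1+\eta)H(\nu')+\eta H(\nu).$$
The last step uses that every row of $G$ has weight at least $p_{\min}$ in $\nu$. ∎

### 4.3 The Algorithm

We use the $\varepsilon$-net theorem (Haussler and Welzl, 1987) in the following form. For every $\theta>0$ there is $r=r(D,\theta)$ such that, for any finitely supported probability measure on $\mathbb R^{D+1}$, some set of at most $r$ support points meets every halfspace of measure at least $\theta$.

Given $\varepsilon\in(0,1/2)$, choose constants in this order:

1. Put $\theta=\varepsilon^2/(4k)$ and $r=r(D,\theta)$.
2. Take $C$ from Lemma 3, and put $\Lambda=\lceil Cr/\theta\rceil$.
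3. Take a positive rational $\eta\le\varepsilon/(2+6K\Lambda)$, and take $s$ from Lemma 4.

---

**Algorithm 1** Row Clustering

**Input:** Matrix $\mathbf Z$, weights $p,q$, number of row clusters $k$.

**Output:** A row clustering $\rho$.

**Method:** Try every choice of powers of two $P_1,\dots,P_k\in[p_{\min},2]$ and of vectors $y_1,\dots,y_k$, each the average of $s$ rows with repetition allowed. For each choice, run Steps A to C. Return the best clustering found.

**Step A: Solve a linear program.** Over nonnegative variables $x_{ug}$, $\pi_{gvc}$ and $f_{ugvc}$, where $c\in\mathcal M_v$, minimize
$$\sum_{u,g,v,c}p_uq_vf_{ugvc}\,d_\phi(z_{uv},c)+\Lambda\sum_{g,v,c}P_gq_v\pi_{gvc}\,J(c,y_{gv})\tag{10}$$
subject to
$$\sum_gx_{ug}=1,\quad\sum_up_ux_{ug}\le P_g,\quad\sum_c\pi_{gvc}=1,\quad\sum_cf_{ugvc}=x_{ug},\quad f_{ugvc}\le\pi_{gvc}.$$
Skip this choice if the program is infeasible.

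**Step B: Compute centers.** Let $x'_{ug}=x_{ug}$ if $x_{ug}\ge\varepsilon/k$, and $x'_{ug}=0$ otherwise. Put $\nu_{gv}=\sum_up_ux'_{ug}[z_{uv}]$, and discard clusters of mass zero.

**Step C: Assign rows.** Let $\rho(u)$ minimize $\sum_vq_vd_\phi(z_{uv},\bar\nu_{gv})$ over $g$.

---

**Proof of Theorem 3** There are polynomially many choices, and each linear program has polynomial size. Let $L^*$ be the minimum of $L_{\rm row}$. We may assume $m\ge k$ and, since splitting a cluster never increases the loss, that the optimal clusters are nonempty.

*Some program has a small value.* Let $P_g^*$ be the mass of optimal cluster $g$. Let $\mu_{gv}$ and $I_{gv}$ be the mean and the cost of its normalized distribution in column $v$. Then $L^*=\sum_{g,v}P^*_gq_vI_{gv}$. By Lemma 4 and linearity of expectation, one of the choices satisfies, for all $g$,
$$P_g^*\le P_g\le2P_g^*,\qquad\sum_vq_vJ(y_{gv},\mu_{gv})\le\eta\sum_vq_vI_{gv}.$$

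The optimal clustering, together with the centers from Lemma 5, gives a feasible integral solution. By (1), its first sum in (10) is at most $(1+2\eta)L^*$. By (T), its second sum is at most $6K\eta L^*$ before multiplication by $\Lambda$. So the optimal value of this program is at most $(1+\varepsilon)L^*$.

*Rounding loses little.* Consider an optimal solution of this program, and fix $g$ and $v$. Write $\pi$ for the probability measure $(\pi_{gvc})_c$. For each row with $x'_{ug}>0$, put
$$e_u=\frac1{x_{ug}}\sum_cf_{ugvc}\,d_\phi(z_{uv},c),\qquad A_u=\{c\in\mathcal M_v:d_\phi(z_{uv},c)\le(1+\varepsilon)e_u\}.$$
Markov's inequality and the constraint $f\le\pi$ give
$$\pi(A_u)\ge x_{ug}\,\frac{\varepsilon}{1+\varepsilon}\ge2\theta .$$
Let $b=\sum_c\pi_{gvc}J(c,y_{gv})$ and $A=\{c:J(c,y_{gv})\le b/\theta\}$. Then $\pi(A)\ge1-\theta$, so $\pi(A_u\mid A)\ge\theta$.

For fixed $z$, the divergence $d_\phi(z,c)$ is an affine function of the point
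$$\big(\nabla\phi(c),\ \langle\nabla\phi(c),c\rangle-\phi(c)\big)\in\mathbb R^{D+1}.$$
Each $A_u$ is therefore cut out by a halfspace. By the net theorem, some set of at most $r$ points of $A$ meets every $A_u$.

Assign each row with $x'_{ug}>0$ to one of these points lying in its $A_u$. This splits $\nu_{gv}$ into at most $r$ parts. Since $|\nu_{gv}|\le P_g$, Lemma 3 gives
$$H(\nu_{gv})\le(1+\varepsilon)^2\sum_{u:\,x'_{ug}>0}p_ux_{ug}e_u+\Lambda P_gb .$$
Multiplying by $q_v$ and summing over $g$ and $v$, we obtain $\sum_{g,v}q_vH(\nu_{gv})\le(1+\varepsilon)^3L^*$.

Finally, $\sum_gx'_{ug}\ge1-\varepsilon$ for every row, and Step C chooses the cheapest center. Hence
$$L_{\rm row}(\rho)\le\frac1{1-\varepsilon}\sum_{g,v}q_vH(\nu_{gv})\le\frac{(1+\varepsilon)^3}{1-\varepsilon}\,L^*.$$
Rescaling $\varepsilon$ completes the proof. ∎

**Proof of Theorem 2(a)** Apply Theorem 3 to $\mathbf Z$ and to its transpose. By (4), both one-sided optima are at most $\mathrm{OPT}$. By (5), the resulting pair has loss at most $2\tau(1+\varepsilon)\,\mathrm{OPT}$. Rescale $\varepsilon$. ∎

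## 5. Hardness of Approximation

### 5.1 From Witnesses to Hard Instances

We reduce from two problems that are NP-complete for every fixed $k\ge3$. The first is graph $k$-coloring. The second is list coloring of bipartite graphs with lists contained in $\{1,\dots,k\}$. It includes the problem of extending a partial 3-coloring of a bipartite graph, which is NP-complete (Kratochvíl, 1993).

**Theorem 4** *Fix $k=l\ge3$, and suppose a witness of strength $R>1$ is given. If it is of the first kind, take a $k$-coloring instance with $N$ vertices. If it is of the second kind, take a bipartite list coloring instance with $N$ vertices on each side. In polynomial time one can build a weighted square matrix, of side at most $N+k$ and with at most three distinct entries, such that*

- *$\mathrm{OPT}\le(N^2+4kN)\,e$ if the instance is colorable;*
- *$\mathrm{OPT}\ge(R-1)\,e$ otherwise.*

*Here $e>0$ depends only on the witness.*

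**Proof** *A witness $(a,b,z)$.* Put $e=J(a,z)+J(z,b)$. Index both rows and columns by the vertices, with unit weights. Place $a$ on the diagonal, $b$ at adjacent pairs, and $z$ elsewhere.

If a proper coloring is used for both $\rho$ and $\gamma$, no block contains both a diagonal position and an adjacent pair. The loss is then at most $N^2e$. If the graph is not colorable, every $\rho$ puts some adjacent vertices $u,v$ together. The entries $(v,v)$ and $(u,v)$ then share a block, whose cost is at least $J(a,b)\ge Re$.

*A witness $(a,b,t)$.* Put $T=t+1$ and $a'=(b+ta)/T$, and let
$$e=J_t(b|a)=d_\phi(b,a')+t\,d_\phi(a,a').$$
Let $U$ and $V$ be the sides of the graph. The matrix has a row of weight $1$ for each $u\in U$, and a *heavy* row of weight $T$ for each color $g$. The columns are defined in the same way from $V$. The entries are as follows.

| | Heavy column $h$ | Column $v\in V$ |
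|---|---|---|
| **Heavy row $g$** | $a$ if $g=h$, otherwise $a'$ | $a$ if $g$ is in the list of $v$, otherwise $a'$ |
| **Row $u\in U$** | $a$ if $h$ is in the list of $u$, otherwise $a'$ | $b$ if $uv$ is an edge, otherwise $a$ |

Given a list coloring, cluster rows and columns by color. The diagonal blocks contain only $a$ and cost nothing. Use the representative $a'$ in all other blocks. There, an entry in a heavy row and a heavy column costs nothing. An entry with exactly one heavy index costs at most $Td_\phi(a,a')\le2e$, and any other entry costs at most $e$. By (1), the loss is at most $(N^2+4kN)e$.

Conversely, suppose some co-clustering has loss below $(R-1)e$. By monotonicity and (2),
$$Re\le H\big(T^2[a]+t[a]+[b]\big)=e+H\big(T^2[a]+T[a']\big).$$
Also $H(T^2[a]+[b])\ge Re$. Every entry $a'$ has weight at least $T$. So a block containing a heavy diagonal entry $(g,g)$ contains neither $a'$ nor $b$.

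If two heavy rows $g\ne g'$ shared a cluster, then the entry $(g',g)$, which equals $a'$, would lie in the block of $(g,g)$. The $k$ heavy rows therefore occupy all $k$ row clusters, and likewise for the columns. Name each cluster after its heavy member. Each diagonal block now contains only $a$. By the table, every vertex receives a color from its list, and no edge has both ends of the same color. ∎

**Proof of Theorem 2(b)** By Theorem 1, one of (T) and (S) fails for every $K$. By continuity, the points in a violation can be taken rational. Rounding $t$ up to an integer increases $J_t$ by a factor of at most two and does not decrease $J_{t^2}$. So witnesses of every strength exist. If they are constructible, apply Theorem 4 with a polynomially bounded $R$ satisfying $R-1>(N^2+4kN)(N+k)^{2c}$. ∎

The first reduction also explains the restriction to product weights. If arbitrary weights are allowed, the entries $z$ can be given weight zero. It is then NP-hard to decide whether $\mathrm{OPT}=0$, for every divergence.

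### 5.2 Examples

**Example 2.B (Itakura-Saito Distance)** We have
$$J_t(b|1)=(t+1)\log\frac{t+b}{t+1}-\log b .$$
For $b=t^3$, this gives $J_t(b|1)\le2(t+1)\log t$ and $J_{t^2}(b|1)\ge(t^2-2)\log t$. Thus $(1,t^3,t)$ is a witness of strength $t/4$ for $t\ge4$.

The $\beta$-divergence is defined by $\phi''(z)=z^{\beta-2}$ on $(0,\infty)$. The values $\beta=0,1,2$ give the Itakura-Saito distance, I-divergence and squared Euclidean distance, up to scaling.

**Corollary 1** *Fix a rational $\beta$, and consider block average co-clustering with product weights and fixed $k,l$.*

*(a) If $\beta\ge1$, there is a polynomial time approximation whose ratio depends only on $\beta$. For $1\le\beta\le2$, every ratio $2+\varepsilon$ is attainable.*

*(b) If $\beta<1$ and $k=l\ge3$, then for every $\varepsilon>0$, approximation within $m^{\min\{1,1-\beta\}-\varepsilon}$ is NP-hard on $m\times m$ matrices with uniform weights.*

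**Proof** (a) For $1\le\beta\le2$, the function $1/\phi''$ is concave, so $d_\phi$ is jointly convex (Bauschke and Borwein, 2001) and $\tau=1$.

For $\beta>2$, the ratio $d_\phi(z,c)/(z^{\beta/2}-c^{\beta/2})^2$ depends only on $z/c$, and it has finite positive limits at $0$, $1$ and $\infty$. Hence $H$ is within constant factors of the squared Euclidean cost of the values $z^{\beta/2}$, and $\tau$ is finite. In both cases Theorem 2(a) applies.

(b) Take $a=1$ and $t$ large. The case $\beta=0$ is Example 2.B.

For $\beta<0$, use $\phi(z)=z^\beta$ and $b=t^3$. Then
$$J_t(b|1)\le t+1,\qquad J_{t^2}(b|1)\ge t^2-(t^2+1)t^\beta .$$

For $0<\beta<1$, use $\phi(z)=-z^\beta$ and $b=t^{\lceil4/\beta\rceil}$. Then
$$J_t(b|1)\le2t^{1-\beta}b^\beta,\qquad J_{t^2}(b|1)\ge(t^{2-2\beta}-2)\,b^\beta .$$

In each case the strength is $\Omega(t^{\min\{1,1-\beta\}})$. Apply Theorem 4 with $t=N^j$ for a large constant $j$, and replace weights by repetition. The matrix has side $m=\Theta(t)$, and the gap is $\Omega(m^{\min\{1,1-\beta\}-2/j})$. ∎

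Three further divergences have constructible witnesses:

- The LogDet divergence on positive definite matrices restricts to a multiple of the Itakura-Saito distance on multiples of the identity.
- For $\phi(z)=e^z$, the points $a=0$ and $b=-t^3$ give strength $\Omega(t)$.
- For $\phi(z)=\sqrt{1+z^2}$, the points $a=-R$, $z=0$ and $b=R$ violate (T) by a factor $\Omega(R)$.

## 6. Information-Theoretic Co-clustering: An Exact Threshold

For I-divergence and product weights, the bases $\mathcal C_2,\dots,\mathcal C_5$ of Banerjee et al. (2007, Table 1) all give reconstructions of the form
$$\hat z_{uv}=\alpha_u\,\alpha'_v\,M_{\rho(u)\gamma(v)}.\tag{11}$$
Here $\alpha_u$ is the mean of row $u$ for $\mathcal C_3$ and $\mathcal C_5$, and is $1$ otherwise. Similarly, $\alpha'_v$ is the mean of column $v$ for $\mathcal C_4$ and $\mathcal C_5$, and is $1$ otherwise. The numbers $M_{gh}$ are chosen to preserve the block means.

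When $\mathbf Z$ is the joint distribution of $(X,Y)$ and all weights equal one, the loss for $\mathcal C_5$ is $I(X;Y)-I(\hat X;\hat Y)$. This is the objective of Dhillon et al. (2003).

**Theorem 5** *Consider I-divergence with product weights, nonnegative entries, and any one of the bases $\mathcal C_2,\dots,\mathcal C_5$. Let $\varepsilon>0$.*

*(a) For all fixed $k,l$, there is a deterministic polynomial time $(2+\varepsilon)$-approximation.*

*(b) There is $k=k(\varepsilon)$ such that, with $l=k$, approximation within $2-\varepsilon$ is NP-hard, even for positive entries and uniform weights.*

*In particular, both statements hold for the loss in mutual information.*

**Proof of (a)** I-divergence is homogeneous of degree one. So the loss of (11) equals the block average loss of the matrix $z_{uv}/(\alpha_u\alpha'_v)$ with weights $p_u\alpha_u$ and $q_v\alpha'_v$, after rows and columns of weight zero are discarded. Since $\tau=1$, Theorem 2(a) applies if all entries are positive.

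To allow zeros, add a small number $\xi$ to every entry. This preserves the set of co-clusterings with loss zero. If the input has length $S$, every nonzero loss is at least $2^{-\mathrm{poly}(S)}$, because some block contains two distinct entries. Every loss changes by at most $2^{\mathrm{poly}(S)}\xi\log(1/\xi)$, by the modulus of continuity of $z\log z$. A number $\xi$ of polynomial length therefore makes all relative changes negligible. ∎

**Proof of (b)** We use the hardness of Label Cover with bounded degree (Arora et al., 1998; Raz, 1998; Feige, 1998). An instance is a bipartite graph $(U,V,E)$ without isolated vertices, with a relation $R_{uv}\subseteq\Sigma\times\Sigma$ on each edge. For every $\delta\in(0,1)$, there are a fixed alphabet $\Sigma$ and a fixed degree bound for which it is NP-hard to distinguish these cases:

- some labeling of the vertices satisfies all edges;
- every labeling satisfies at most $\delta|E|$ edges.

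Put $N=|E|$ and $t=N^{\lceil2/\delta\rceil}$, so that $t\ge N^3$ and $N^2\le t^\delta$. We may assume $N$ is large. Implied constants depend only on $\delta$.

*Types.* Color $V$ greedily with a constant number of colors, so that the neighbors of each $u\in U$ have distinct colors. The type of $v\in V$ is its color. The type of $u\in U$ is the table that lists the colors of its neighbors and the corresponding relations. Then $R_{uv}$ is determined by the types of $u$ and $v$.

Number the types on each side by integers in $\{3,\dots,Q\}$, where $Q$ is a constant, and let $\mathcal L=\{3,\dots,Q\}\times\Sigma$. Call $(g,h)\in\mathcal L^2$ *good* if its two types determine a relation that contains its two symbols.

*The matrix.* There is a row of weight $1$ for each $u\in U$. There are also $k=|\mathcal L|+2$ heavy rows: one of weight $t$ for each $g\in\mathcal L$, a *tag* row of weight $t$, and a *balancing* row of weight $t^4$. The columns are defined in the same way from $V$. Fix distinct rationals $\lambda_{gh}\in[1,2]$, and define the entries as follows.

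1. For $g,h\in\mathcal L$, put $z_{gh}=\lambda_{gh}/t$ if $(g,h)$ is good, and $z_{gh}=\lambda_{gh}N^2/t^2$ otherwise.
2. For each edge $uv$, put $z_{uv}=1$.
3. In the tag column, each row in $U\cup\mathcal L$ has its type as its entry. The tag row is defined symmetrically, and the two meet in the entry $2$.
4. All other entries outside the balancing row and column equal $t^{-2}$.
5. The remaining entries are chosen so that every row and column has mean $1$.

For step 5, first balance each of the other rows and columns, and then use the corner to balance the last row. The last column is then balanced automatically. All entries chosen in this step are $1+O(t^{-3})$.

Replace weights by repetition, which gives a matrix of polynomial size. All its row and column means are $1$, so by (11) the four bases have the same loss. It therefore suffices to estimate the block average optimum of the weighted matrix.

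*Satisfiable instances.* Give each heavy row and column its own cluster. Put each vertex with the heavy row or column given by its type and label. Represent each block by the entry where its heavy row and heavy column meet.

An edge lies in a good block and costs $d_\phi(1,\lambda_{gh}/t)\le\log t$. Recall that $d_\phi(z,c)\le c$ for $z\le c$. So each of the $O(N)$ entries between a vertex and an element of $\mathcal L$ costs at most $2$, and the non-edges cost at most $2N^2/t$ in total. Entries between a vertex and a tag cost nothing. Those between a vertex and a balancing row or column cost $O(t^{-2})$ each. Hence
$$\mathrm{OPT}\le N\log t+O(N).$$

*Instances far from satisfiable.* If two positive numbers differ by a factor bounded away from one, their $J$ is at least a constant times the smaller number. Any two heavy rows differ in this way in each column of $\mathcal L$. The entries concerned are at least $N^2/t^2$ and have weight at least $t^2$. So merging two heavy rows costs $\Omega(N^2)$, and the same holds for columns.

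Similarly, placing a vertex with a heavy row or column whose tag entry differs from its own costs $\Omega(t)$. Both penalties are much larger than $N\log t$.

A co-clustering that avoids these penalties assigns to each vertex an element of $\mathcal L$ of the correct type, and so defines a labeling. At least $(1-\delta)N$ edges then lie in blocks $(g,h)$ that are not good. Such a block has weight at least $t^2$, and the weighted sum of its entries is at most $3N^2$. Its mean is therefore at most $3t^{\delta-2}$, and each edge in it costs at least $(2-\delta)\log t-O(1)$. Hence
$$\mathrm{OPT}\ge(1-\delta)(2-\delta)N\log t-O(N).$$

For small $\delta$ and large $N$, the ratio between the two cases exceeds $2-\varepsilon$. Dividing the repeated matrix by the sum of its entries gives a joint distribution with the same gap. ∎

## 7. Related Work

The objective (3), the co-clustering bases and the alternating algorithm are due to Banerjee et al. (2007), who build on Dhillon et al. (2003). The idea of approximating a co-clustering by two independent one-sided clusterings is due to Puolamäki et al. (2008) and Anagnostopoulos et al. (2012). They obtain constant factors for objectives based on norms, including the factor $2$ for squared error.

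The closest earlier work is that of Jegelka et al. (2009), who extend this approach to tensors and to Bregman divergences. Their Bregman guarantee contains the curvature ratio, and they suggest that curvature bounds seem necessary for constant factors in the underlying one-sided problem. Theorems 2 and 3 show that, for fixed numbers of clusters, finiteness of $\tau$ is enough.

For one-sided clustering, Ackermann et al. (2010) give approximation schemes for fixed $k$. Their Bregman results require the divergence to be comparable to a Mahalanobis distance on the data. Chaudhuri and McGregor (2008) obtain a logarithmic factor for KL-divergence without this assumption and for arbitrary $k$. Our enumeration of sample means follows Inaba et al. (1994). The rounding combines filtering (Lin and Vitter, 1992) with the use of nets to round linear programs (Even et al., 2005). The dilution and merging lemmas are what allow these tools to work without curvature bounds.

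On the hardness side, Ackermann et al. (2011) prove NP-hardness of one-sided Bregman clustering, and constant factor hardness of its $k$-center and $k$-diameter variants. Bruno and Vaccaro (2026) prove NP-hardness of the information bottleneck. The first reduction in Theorem 4 adapts a familiar encoding of coloring by partially specified matrices (Peeters, 1996). Bulteau et al. (2016) also use coloring, for co-clustering under the maximum norm. We are not aware of earlier reductions based on the failure of (S).

Tensorization with constant one is well understood (Latała and Oleszkiewicz, 2000; Chafaï, 2004). Theorem 1 characterizes when it holds with some finite constant.

## 8. Discussion

Alternating minimization treats all Bregman divergences alike, but their global optimization problems are very different. For block averages with product weights and fixed numbers of clusters, and under the two effectiveness assumptions of Theorem 2, the picture is complete unless P = NP. Constant factors are attainable for all $k,l$ exactly when the two-sided loss is controlled by the one-sided losses. For information-theoretic co-clustering, clustering the two sides separately even attains the best ratio that holds for all fixed $k,l$.

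Several questions remain.

- The exponent in the running time of Algorithm 1 grows very quickly with $k$ and $1/\varepsilon$. The algorithm establishes approximability and is not intended for practical use.
- We have shown that the ratio $2\tau$ is optimal for I-divergence. We do not claim this for every divergence with finite $\tau$.
- The lower bounds do not cover two row and two column clusters.
- Beyond block averages, we have treated only the bases $\mathcal C_3,\mathcal C_4,\mathcal C_5$ with I-divergence. The corresponding classification for the other bases is left open.

## Appendix A. Proof of Theorem 1

Suppose $\tau$ is finite. Apply (5), with a single block, to the matrices
$$\begin{pmatrix}a&z\\z&b\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}a&a\\a&b\end{pmatrix}.$$
Give the first unit weights, and give the second the row and column weights $(t,1)$. By monotonicity, this proves (T) and (S) with $K=2\tau$.

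Conversely, assume (T) and (S).

*Reduction to small matrices.* Apply Carathéodory's theorem to the row means. This writes $p$ as a sum of weight vectors, each supported on at most $D+1$ rows and each giving the same overall mean. Under this decomposition:

- the cost of the whole matrix is additive, because the means agree;
- the sum of the row costs is additive, because it is linear in $p$;
- the sum of the column costs is superadditive.

So (5) for the parts implies (5) for the whole. Repeating the argument for $q$, we may assume $m,n\le D+1$.

*Small matrices.* Let row $1$ and column $1$ have the largest weights, and put $a=z_{11}$. Write $\lesssim$ for an inequality up to a factor depending only on $K$ and $D$. Apply (7) to the weighted sets $p_1q_1[a]+p_uq_v[z_{uv}]$. With monotonicity, this gives
$$H\Big(\sum_{u,v}p_uq_v[z_{uv}]\Big)\lesssim\sum_{u,v}p_uq_v\,J_{t_us_v}(z_{uv}|a),\qquad t_u=\frac{p_1}{p_u},\quad s_v=\frac{q_1}{q_v}.$$

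Fix $u$ and $v$. By symmetry, assume $t:=t_u\ge s_v$. Then (S) gives $J_{t_us_v}(z_{uv}|a)\le KJ_t(z_{uv}|a)$. Now apply (7) to $[z_{uv}]+t[z_{1v}]$ and $t[z_{1v}]+t[a]$, with $B=t$ and $y=z_{1v}$. We obtain
$$p_uq_v\,J_t(z_{uv}|a)\lesssim H\big(p_uq_v[z_{uv}]+p_1q_v[z_{1v}]\big)+p_1q_v\,J(z_{1v},z_{11}).$$
The first term vanishes if $u=1$, and otherwise it is at most the cost of column $v$. The second is at most the cost of row $1$, since $q_v\le q_1$. There are at most $(D+1)^2$ pairs $(u,v)$, so $\tau$ is finite. ∎

## Appendix B. Proof of Lemma 4

Let $\mu=\bar\nu$ and $I=H(\nu)$. We may assume $I>0$. Fix $\delta\in(0,1/3)$. Call $z$ *near* if $d_\phi(z,\mu)\le I/\delta$, and *far* otherwise. By Markov's inequality, the far part $\nu^{\rm far}$ of $\nu$ has mass at most $\delta$.

Let $\mathcal B$ be the convex hull of $\mu$ and the near points in the support of $\nu$. Every point of $\mathcal B$ is near, because $d_\phi$ is convex in its first argument.

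Let $X_1,\dots,X_s$ be the samples and $\nu_s$ their empirical measure. Put
$$I_s=\int d_\phi(z,\mu)\,d\nu_s,\qquad W=\int_{\rm near}(z-\mu)\,d(\nu_s-\nu).$$
Let $\mathcal E$ be the event that $|\nu_s^{\rm far}|\le2\delta$ and $W\in\delta(\mathcal B-\mathcal B)$.

*The contribution outside $\mathcal E$.* The vector $W$ is the centered average of $s$ independent vectors in the symmetric convex set $\mathcal B-\mathcal B$. By John's theorem, the norm that this set defines on its span is within a factor $\sqrt D$ of a Euclidean norm. Fixing $X_1$ changes the expectation of $W$ by $O(1/s)$ in this norm, and that of $|\nu_s^{\rm far}|$ by at most $1/s$. Chebyshev's inequality therefore gives
$$P(\mathcal E^c\mid X_1)\le\zeta,\qquad\zeta=O\!\left(\frac{D}{\delta^2s}\right),$$
uniformly in $\nu$ and $X_1$. Since $J(Y,\mu)\le d_\phi(Y,\mu)\le I_s$, symmetry of the samples gives
$$E\big[J(Y,\mu)\mathbf 1_{\mathcal E^c}\big]\le E\big[d_\phi(X_1,\mu)\mathbf 1_{\mathcal E^c}\big]\le\zeta I .$$

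*The contribution on $\mathcal E$.* Write $W=\delta(b_1-b_2)$ with $b_1,b_2\in\mathcal B$. Consider the weighted sets
$$\nu_s+\nu^{\rm far}+\delta[b_2]\qquad\text{and}\qquad\nu+\nu_s^{\rm far}+\delta[b_1].$$
The integral of $z-\mu$ is the same for both. Add mass at $\mu$ to each until both have mass $1+3\delta$. They then have a common mean $x$. Using the center $\mu$ in (1) shows that each has cost at most $I_s+2I$.

Apply Lemma 2 to each, with heavy part $\nu_s$ or $\nu$ respectively. Together with (T), this gives
$$J(Y,\mu)\le K\big(J(Y,x)+J(x,\mu)\big)\le2K\,\omega\!\left(\tfrac1{3\delta}\right)(I_s+2I).$$

Since $E[I_s]=I$, the two contributions add up to
$$E[J(Y,\mu)]\le\Big(6K\,\omega\!\left(\tfrac1{3\delta}\right)+\zeta\Big)I .$$
Choose first $\delta$ and then $s$ so that the factor is at most $\eta$. ∎
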